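\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Hilbert}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Order and Weights in Boundedly Regular Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the H\"older regularity of an operator, assembled from averaged nonexpansive operators with a common fixed point, depends on the way it is assembled. The order of the factors never matters: every composition satisfies the same error bounds as the mean of its factors, and its flow converges with the same order. The weights of a convex combination do matter, and we characterise all functions of the weights which arise as regularity exponents or as convergence orders. For semi-algebraic operators, the weights have no effect on the exponent when the common fixed point set is polyhedral. Otherwise they change its reciprocal by less than $2$, and we find the sharp bound. We also show that the exponent in the closure theorem of Csetnek, Eberhard \& Tam is optimal.
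\end{abstract}

\paragraph{Mathematics Subject Classification (MSC2020).} 47H09 $\cdot$ 47H05 $\cdot$ 47J25 $\cdot$ 34G20 $\cdot$ 14P10

\section{Introduction}
Throughout, $\Hilbert$ is a real Hilbert space and $T_1,\dots,T_n\colon\Hilbert\to\Hilbert$ are averaged nonexpansive operators such that $Z:=\cap_{i=1}^n\Fix T_i\neq\emptyset$. To find a point of $Z$, one can combine the $T_i$ into a single operator $T$ with $\Fix T=Z$ and follow the system
\begin{equation}\label{eq:system}
\dot x(t)=T(x(t))-x(t),\quad x(0)=x_0,
\end{equation}
of Bo\c{t} \& Csetnek \cite{BC}. (We omit their relaxation function, which only reparametrises time.) The usual choices of $T$ are the composition $T_n\dots T_1$ and the convex combinations
$$T_\omega:=\sum_{i=1}^n\omega_iT_i,\qquad \omega\in\Delta:=\Bigl\{\omega\in(0,+\infty)^n:\sum_{i=1}^n\omega_i=1\Bigr\}.$$

Rates for \eqref{eq:system} come from error bounds. An operator $T$ is \emph{$\gamma$-H\"older regular} on a set $U$ if $\dist(x,\Fix T)\leq C\|x-Tx\|^\gamma$ on $U$ for some $C>0$. The collection $\{\Fix T_i\}$ is \emph{$\theta$-H\"older regular} on $U$ if $\dist(x,Z)\leq C\max_i\dist(x,\Fix T_i)^\theta$ on $U$. The following is due to Csetnek, Eberhard \& Tam; the exponent in (ii) is the one produced by their proofs.

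\begin{theorem}[{\cite[Sections~3 and~4]{CET}}]\label{th:cet}
Let $U$ be a closed ball centred in $Z$ and let $\gamma,\theta\in(0,1)$.
\begin{enumerate}[(i)]
\item If $T$ is nonexpansive and $\gamma$-H\"older regular on $U$, with $\Fix T=Z$ and $x_0\in U$, then the solution of \eqref{eq:system} has a limit $\bar x\in Z$, and $\|x(t)-\bar x\|\leq2\dist(x(t),Z)=O(t^{-\gamma/(2(1-\gamma))})$.
\item If each $T_i$ is $\gamma$-H\"older regular on $U$ and $\{\Fix T_i\}$ is $\theta$-H\"older regular on $U$, then $T_n\dots T_1$ and every $T_\omega$ are $\frac{\gamma\theta}{2-\gamma\theta}$-H\"older regular on $U$.
\end{enumerate}
\end{theorem}

Part (ii) gives the same exponent for every order of composition and for all weights. It is only a lower bound, however. This raises the question studied here: \emph{does the true exponent depend on the order or on the weights, and if so, how?} Write $p(T)$ for the reciprocal of the best H\"older exponent, and $1/(q(T)-1)$ for the worst-case order of convergence of \eqref{eq:system} on $U$. Our answer has three parts.
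\begin{enumerate}[(a)]
\item \emph{The order is irrelevant.} Any operator built from all of the $T_i$ by compositions and convex combinations has the same $p$ and $q$ as an explicit $T_\omega$. For $T_n\dots T_1$, this is the mean with equal weights (Theorem~\ref{th:order}).
\item \emph{The weights are relevant.} A function $f\colon\Delta\to[1,+\infty]$ equals $\omega\mapsto p(T_\omega)$ for some family if and only if $\sup f\leq2\inf f-1$ and every set $\{f\geq a\}$ is $G_\delta$. The same holds for $q$, and all such functions already occur in $\R^n$ (Theorem~\ref{th:weights}).
\item \emph{Semi-algebraic operators are almost rigid.} For them, $p(T_\omega)$ is constant if $Z$ is polyhedral, and in particular if $Z$ is a point. In general, any two values $p_1>p_2$ satisfy
$$p_2\geq\frac{p_1+1}{2}\quad\text{and}\quad p_2>\frac{p_1(p_1-1)}{p_1+1}=p_1-2+\frac{2}{p_1+1},$$
and this pair of bounds is sharp in $\R^4$ (Theorems~\ref{th:semialg} and~\ref{th:sharp}).
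\end{enumerate}

H\"older regular operators were introduced by Borwein, Li \& Tam \cite{BLT}, following the linearly regular operators of \cite{BNP}. Closure theorems for linear and qualitative regularity were proved in \cite{CZ,CRZ}, and Liu \& Louren\c{c}o \cite{LL} treat moduli more general than powers. These works pass from the factors to the assembled operator. As far as we know, the exponents of different assemblies have not been compared before. The closest precedent for (a) is due to Bauschke \& Moursi \cite{BM}, who showed that the closure of the range of $\Id-T_n\dots T_1$ does not depend on the order. That result concerns solvability and gives no error bound.

Section~\ref{s:exponents} defines the exponents and gives a tool for bounding them from below. Sections~\ref{s:order}, \ref{s:weights} and~\ref{s:semialg} prove (a), (b) and (c), respectively. The optimality of Theorem~\ref{th:cet}(ii) is shown in Example~\ref{ex:optimal}.

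\section{Exponents of Regularity}\label{s:exponents}
Fix a closed ball $U$ centred in $Z$. We write
$$d(x):=\dist(x,Z),\qquad F_i:=\Id-T_i,\qquad F_\omega:=\sum_{i=1}^n\omega_iF_i,\qquad E(x):=\sum_{i=1}^n\|F_ix\|^2.$$
Averagedness of $T_i$ means that, for some $\beta>1/2$,
\begin{equation}\label{eq:coco}
\langle F_ix-F_iy,x-y\rangle\geq\beta\|F_ix-F_iy\|^2\quad\forall x,y\in\Hilbert,
\end{equation}
and firm nonexpansiveness is the case $\beta=1$. See \cite{BauCom} for these and other standard facts about monotone operators. The letters $c$ and $C$ denote positive constants which may change from line to line.

\begin{definition}[Exponents]
Let $T$ be nonexpansive with $\Fix T=Z$. With $\inf\emptyset=+\infty$, set
\begin{align*}
p(T)&:=\inf\bigl\{p\geq1:\exists C\ \forall x\in U\quad d(x)^p\leq C\|x-Tx\|\bigr\},\\
q(T)&:=\inf\bigl\{q>1:\exists C\ \forall x_0\in U\ \forall t>0\quad d(x(t))\leq Ct^{-1/(q-1)}\bigr\},
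\end{align*}
where $x(\cdot)$ solves \eqref{eq:system}. For $\omega\in\Delta$, we abbreviate $p(\omega):=p(T_\omega)$ and $q(\omega):=q(T_\omega)$.
\end{definition}

The condition on $q$ says that distance $r$ from $Z$ is reached in time $O(r^{1-q})$. Recall from \cite{BC,CET} that \eqref{eq:system} leaves $U$ invariant, that its speed is nonincreasing, and that
\begin{equation}\label{eq:ddt}
\tfrac{d}{dt}d(x)^2=-2\langle x-Tx,x-P_Zx\rangle\leq0.
\end{equation}

The next lemma is a version of the Br{\o}ndsted--Rockafellar property of enlargements of monotone operators \cite{BSS}.

\begin{lemma}\label{l:br}
Let $F\colon\Hilbert\to\Hilbert$ be monotone and continuous, and vanish on $Z$. Suppose $x\in U\setminus Z$, $v\in\Hilbert$ and $\epsilon\geq0$ satisfy $\langle Fy-v,y-x\rangle\geq-\epsilon$ for all $y\in\Hilbert$. Then there exists $y\in U$ with
$$d(y)\geq d(x)/2\quad\text{and}\quad\|Fy\|\leq4\bigl(\|v\|+\epsilon/d(x)\bigr).$$
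\end{lemma}
\begin{proof}
Let $\sigma:=\|v\|+\epsilon/d(x)$. If $\sigma=0$, then $Fx=0$ by maximal monotonicity, and we take $y=x$. Otherwise, set $\tau:=d(x)/(9\sigma)$ and $y:=(\Id+\tau F)^{-1}x$. The resolvent is nonexpansive and fixes the centre of $U$, so $y\in U$. As $Fy=(x-y)/\tau$, the hypothesis gives $\|x-y\|^2\leq\tau\epsilon+\tau\|v\|\|x-y\|$. Hence $\|x-y\|\leq\sqrt{\tau\epsilon}+\tau\|v\|\leq\frac49d(x)$, which yields both claims.
\end{proof}

\begin{corollary}\label{c:br}
Let the $T_i$ be firmly nonexpansive, $\omega\in\Delta$ and $x\in U\setminus Z$. If $F_i(x+u_i)=u_i$ for all $i$, then there exists $y\in U$ with $d(y)\geq d(x)/2$ and
$$\|F_\omega y\|\leq4\Bigl\|\sum_i\omega_iu_i\Bigr\|+\frac{1}{d(x)}\sum_i\omega_i\|u_i\|^2.$$
\end{corollary}
\begin{proof}
By \eqref{eq:coco}, $\langle F_iy-u_i,y-x\rangle\geq\|F_iy-u_i\|^2+\langle F_iy-u_i,u_i\rangle\geq-\frac14\|u_i\|^2$ for all $y$. Sum with weights $\omega_i$ and apply Lemma~\ref{l:br}.
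\end{proof}

\section{Independence of the Order}\label{s:order}
We treat compositions, relaxations and string averages together.

\begin{definition}[Words]
\emph{Words} and their \emph{weights} in $\R^n_+$ are defined recursively. The identity is a word of weight $0$, and $T_i$ is a word whose weight is the unit vector $e_i$. If $W_1,W_2$ are words of weights $\omega^1,\omega^2$ and $\lambda\in(0,1)$, then $W_2W_1$ is a word of weight $\omega^1+\omega^2$, and $\lambda W_1+(1-\lambda)W_2$ is a word of weight $\lambda\omega^1+(1-\lambda)\omega^2$. A word is \emph{full} if all entries of its weight are positive. We write $F_W:=\Id-W$.
\end{definition}

\begin{lemma}\label{l:words}
Let $W$ be a word of weight $\omega$. There exist $c,C>0$ and $\beta>1/2$ such that the following hold for all $x,y\in\Hilbert$ and $z\in Z$, where $D:=F_Wx-F_\omega y$.
\begin{enumerate}[(i)]
\item $\|F_Wx\|\leq\sum_i\omega_i\|F_ix\|$.
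\item $\|Wx-z\|^2\leq\|x-z\|^2-c\sum_i\omega_i\|F_ix\|^2$.
\item $\langle D,x-y\rangle\geq c\|D\|^2-CE(x)$.
\item $\langle D,x-y\rangle\geq\beta\|D\|^2-CE(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We argue by induction. The assertions are trivial for $\Id$ and follow from \eqref{eq:coco} for $T_i$. They pass to convex combinations by convexity of $\|\cdot\|$ and $\|\cdot\|^2$. So let $W=W_2W_1$ and $x_1:=W_1x$.

(i): As $W_2$ is nonexpansive, $\|x-Wx\|\leq\|x-W_2x\|+\|x-W_1x\|$.

(ii): The induction hypothesis gives
$$\|Wx-z\|^2\leq\|x-z\|^2-c\sum_i\omega^1_i\|F_ix\|^2-c\sum_i\omega_i^2\|F_ix_1\|^2.$$
It remains to note that $\|F_ix\|\leq\|F_ix_1\|+2\|x-x_1\|$ and, by (i), $\|x-x_1\|^2\leq C\sum_j\omega^1_j\|F_jx\|^2$.

(iii): With $D_1:=F_{W_1}x-F_{\omega^1}y$ and $D_2:=F_{W_2}x_1-F_{\omega^2}y$, we have $D=D_1+D_2$ and
\begin{equation}\label{eq:split}
\langle D,x-y\rangle=\langle D_1,x-y\rangle+\langle D_2,x_1-y\rangle+\langle D_2,x-x_1\rangle.
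\end{equation}
Since $\|x-x_1\|^2+E(x_1)\leq CE(x)$, the claim follows from the induction hypothesis and Young's inequality.

(iv): Substituting $x-x_1=D_1+F_{\omega^1}y$ in \eqref{eq:split}, the induction hypothesis gives
$$\langle D,x-y\rangle\geq\tfrac12\|D\|^2+(\beta-\tfrac12)\bigl(\|D_1\|^2+\|D_2\|^2\bigr)+\langle D_2,F_{\omega^1}y\rangle-CE(y).$$
By Young's inequality, half of the second term absorbs the third at the cost of increasing $C$. The other half is at least $\frac14(\beta-\frac12)\|D\|^2$.
\end{proof}

For a full word, (ii) shows that $\Fix W=Z$ and gives the following estimate, of a type found in \cite{CZ,CET}:
\begin{equation}\label{eq:diss}
E(x)\leq C\langle F_Wx,x-P_Zx\rangle\leq C\,d(x)\|F_Wx\|\quad\forall x\in\Hilbert.
\end{equation}

We can now prove the first main result. Its first assertion transfers any error bound, H\"olderian or not, up to constants.

\begin{theorem}\label{th:order}
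Let $W$ be a full word of weight $\omega$, and let $\hat\omega:=\omega/\sum_i\omega_i$. There exists $C>0$ such that, if $(S,S')$ is either $(W,T_{\hat\omega})$ or $(T_{\hat\omega},W)$, then for every $x\in U$ there is a $y\in U$ with
$$d(y)\geq d(x)/2\quad\text{and}\quad\|y-S'y\|\leq C\|x-Sx\|.$$
Moreover, $p(W)=p(\hat\omega)$ and $q(W)=q(\hat\omega)$. In particular, neither exponent of $T_n\dots T_1$ changes when the factors are permuted.
\end{theorem}
\begin{proof}
Let $(F,F')$ be $(F_W,F_\omega)$ or $(F_\omega,F_W)$, respectively. These are positive multiples of $\Id-S$ and $\Id-S'$, and both satisfy \eqref{eq:diss}. By Lemma~\ref{l:words}(iii) in the first case and (iv) in the second,
\begin{equation}\label{eq:cross}
\langle F'y-Fx,y-x\rangle\geq-CE(x)\quad\forall x,y\in\Hilbert.
\end{equation}
For $x\notin Z$, apply Lemma~\ref{l:br} to $F'$ with $v=Fx$ and $\epsilon=CE(x)\leq Cd(x)\|Fx\|$. For $x\in Z$, take $y=x$. This proves the first assertion, and $p(W)=p(\hat\omega)$ follows.

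Next, let $\dot x=-Fx$ and $\dot y=-F'y$ start from the same $x_0\in U$, and set $r:=d(x_0)>0$. By \eqref{eq:cross}, \eqref{eq:diss} and \eqref{eq:ddt}, we have $\frac{d}{dt}\|x-y\|^2\leq-C\frac{d}{dt}d(x)^2$. Hence
$$\|x(t)-y(t)\|^2\leq C\bigl(r^2-d(x(t))^2\bigr).$$
If $q>q(S')$, then $d(y(t))\leq r/2$ at a time $t=O(r^{1-q})$. At that time either $d(x(t))\leq3r/4$ or $\|x(t)-y(t)\|\geq r/4$. In both cases $d(x(t))\leq\lambda r$ for a constant $\lambda<1$. Restarting the argument from $x(t)$ and summing a geometric series shows that $q(S)\leq q$. By symmetry, $q(S)=q(S')$.
\end{proof}

\begin{example}[Gradient operators]
Suppose $F_i=\nabla g_i$, where $g_i$ is convex with minimum $0$. This covers projectors, proximity operators and gradient steps. Let $g_\omega:=\sum_i\omega_ig_i$. Then $d^p\leq C\|F_\omega\|$ on $U$ if and only if $d^{p+1}\leq Cg_\omega$ on $U$, as is well known. Indeed, one implication follows from $g_\omega\leq d\,\|F_\omega\|$, and the other from Lemma~\ref{l:br} with $v=0$ and $\epsilon=g_\omega(x)$. The second condition does not depend on $\omega$, so all full words have the same $p$. For projectors, $g_i=\frac12\dist^2(\cdot,\Fix T_i)$. Thus a full word in projectors is $\frac{\theta}{2-\theta}$-H\"older regular on $U$ exactly when $\{\Fix T_i\}$ is $\theta$-H\"older regular on $U$.
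\end{example}

\begin{example}[Theorem~\ref{th:cet}(ii) is optimal]\label{ex:optimal}
Let $\gamma,\theta\in(0,1)$, and set $a:=1/\gamma$ and $k:=1/\theta$. Let $K_\pm:=\{w\in\R^2:\pm w_2\geq|w_1|^k\}$ and $h:=\dist(\cdot,K_+)^a$. On $\R^2\times\R$, consider the maximally monotone operator
$$A(w,\lambda):=\bigl(\lambda\nabla h(w),\ \lambda^a-h(w)\bigr)+N_{\R^2\times\R_+}(w,\lambda)$$
associated with the saddle function $\lambda h(w)-\lambda^{a+1}/(a+1)$ on $\lambda\geq0$. Let $T_+:=(\Id+A)^{-1}$ and $T_-:=\Sigma T_+\Sigma$, where $\Sigma(w_1,w_2,\lambda):=(w_1,-w_2,-\lambda)$. These operators are firmly nonexpansive, and semi-algebraic if $\gamma$ and $\theta$ are rational.

If $u\in A(w,\lambda)$ and $\delta:=\dist(w,K_+)$, then
$$\|u\|\geq\max\{\lambda\delta^{a-1},|\lambda^a-\delta^a|\}\geq c(\lambda+\delta)^a.$$
Since $x-T_+x\in A(T_+x)$, it follows that $T_\pm$ has fixed point set $K_\pm\times\{0\}$ and is $\gamma$-H\"older regular on bounded sets. Also $|w_1|^k+|w_2|\leq C\max_\pm\dist(w,K_\pm)$ on bounded sets. So $Z=\{0\}$ and the two fixed point sets are $\theta$-H\"older regular there.

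Now let $\omega\in\Delta$ and $x=(s,0,0)$ with $s>0$ small. Then $(0,0,-t)\in A(x)$ for all $t\geq s^{ka}$. Hence $u_\pm:=(0,0,\mp s^{ka}/\omega_\pm)$ satisfy $F_\pm(x+u_\pm)=u_\pm$ and $\omega_+u_++\omega_-u_-=0$. Corollary~\ref{c:br} gives $y\in U$ with $d(y)\geq s/2$ and $\|F_\omega y\|=O(s^{2ka-1})$. By Theorems~\ref{th:cet}(ii) and~\ref{th:order}, every full word therefore has $p(W)=(2-\gamma\theta)/(\gamma\theta)$.
\end{example}

\section{Dependence on the Weights}\label{s:weights}
Theorem~\ref{th:order} reduces our question to the functions $p$ and $q$ on $\Delta$. They are subject to two restrictions.

\begin{lemma}\label{l:nec}
For all $\omega,\omega'\in\Delta$, we have $p(\omega)\leq q(\omega)\leq2p(\omega')-1$. For every $a\in\R$, the sets $\{p\geq a\}$ and $\{q\geq a\}$ are $G_\delta$ in $\Delta$.
\end{lemma}
\begin{proof}
Let $a>q(\omega)$, $x_0\in U$ and $r:=d(x_0)>0$. The flow of $T_\omega$ travels a distance at least $r/2$ in time $Cr^{1-a}$, with speed at most $\|F_\omega x_0\|$. Thus $\|F_\omega x_0\|\geq cr^a$, which proves $p(\omega)\leq q(\omega)$.

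Let $a>p(\omega')$. Along the flow of $T_\omega$, \eqref{eq:ddt} and \eqref{eq:diss} give
$$\tfrac{d}{dt}d(x)^2\leq-cE(x)\leq-c\|F_{\omega'}x\|^2\leq-c\,d(x)^{2a}.$$
Integration yields $d(x(t))\leq Ct^{-1/(2a-2)}$, so $q(\omega)\leq2a-1$.

Finally, for a fixed exponent and a fixed constant, the inequalities defining $p$ and $q$ hold on closed sets of weights. Using rational exponents and integer constants, we see that $\{p<a\}$ and $\{q<a\}$ are $F_\sigma$.
\end{proof}

To show that there are no other restrictions, we encode the prescribed function by a sequence of balls of weights. Each ball will govern the operators at one scale.

\begin{lemma}\label{l:balls}
Let $m>0$, and suppose all superlevel sets $\{g\geq a\}$ of $g\colon\Delta\to(0,2m]$ are $G_\delta$. There exist $c_k\in\Delta$, $b_k\in(0,1]$ and $a_k\in(0,2m]$ such that the following hold for all $\omega\in\Delta$ and $a>0$.
\begin{enumerate}[(i)]
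\item If $a<g(\omega)$, then infinitely many $k$ satisfy $\|\omega-c_k\|\leq b_k$ and $a_k\geq a$.
\item If $a>g(\omega)$, then only finitely many $k$ satisfy $\|\omega-c_k\|\leq2b_k$ and $a_k\geq a$.
\end{enumerate}
\end{lemma}
\begin{proof}
List the rationals in $(0,2m]$ as $s_1,s_2,\dots$, and write $\{g\geq s_l\}=\cap_jO_{l,j}$ with $O_{l,j}\subseteq\Delta$ open and decreasing in $j$. For $l\leq j$, the open set
$$O'_{l,j}:=\bigcap\{O_{l',j}:l'\leq j,\ s_{l'}\leq s_l\}$$
contains $\{g\geq s_l\}$. By Whitney's covering lemma, it is covered by countably many closed balls whose doubles lie in $O'_{l,j}$, with each point in only finitely many doubles. Label these balls by $s_l$. Enumerate the balls from all pairs $(l,j)$, with repetitions, and let $c_k,b_k,a_k$ be the centre, radius and label of the $k$th.

For (i), choose $s_l\in[a,g(\omega)]$; each $j\geq l$ contributes a ball containing $\omega$. For (ii), we may assume $a\leq2m$ and choose $s_{l'}\in(g(\omega),a]$. For all large $j$ we have $\omega\notin O_{l',j}$, and hence $\omega\notin O'_{l,j}$ whenever $s_l\geq a$. Only finitely many pairs $(l,j)$ remain.
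\end{proof}

Let $Y:=\{y\in\R^n:\sum_iy_i=0\}$ and identify $\R\times Y$ with $\R^n$. For $b\in(0,1]$ and $v\in Y$ with $\|v\|\leq\sqrt2$, define
$$G_{v,b}(\xi,y):=\bigl(b\,h(\xi,y)-\langle v,y\rangle,\ by+\xi v\bigr),\qquad h(\xi,y):=\min_{w\in Y,\,\|w\|\leq1}\bigl(\|w\|^2\xi-2\langle w,y\rangle\bigr).$$
On the cone $\|y\|\leq\xi$, this is the homogenisation of an affine monotone map used by Andersen \& Ye \cite{AY}.

\begin{lemma}\label{l:model}
The map $G_{v,b}$ is positively homogeneous, monotone and $4$-Lipschitz. Moreover:
\begin{enumerate}[(i)]
\item If $\|v\|\leq b$, then $G_{v,b}$ vanishes on a ray.
\item There exists $L(b)$ such that, whenever $\|v\|\geq2b$, every solution of $\dot x=-G_{v,b}x$ satisfies $\|x(L(b))\|\leq\|x(0)\|/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Wherever $h$ is differentiable, its gradient is $(\|w\|^2,-2w)$ for some $\|w\|\leq1$. There the Jacobian of $G_{v,b}$ has norm at most $\sqrt6+\sqrt2<4$, and its quadratic form is $(\xi',y')\mapsto b\|\xi'w-y'\|^2\geq0$. This proves the first claim. Next, $h=-\|y\|^2/\xi$ if $\|y\|<\xi$, and $h=\xi-2\|y\|$ otherwise. Hence $G_{v,b}(1,-v/b)=0$ when $\|v\|\leq b$, which is (i). Also
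$$\langle G_{v,b}x,x\rangle=b\max\{\|y\|-\xi,0\}^2\quad\text{for }x=(\xi,y).$$
Let $\|v\|\geq2b$. A solution of constant norm $1$ would satisfy $\|y\|\leq\xi$ for all time, so that
$$\tfrac{d}{dt}\langle v,y\rangle=-b\langle v,y\rangle-\xi\|v\|^2\leq-\|v\|^2/(2\sqrt2).$$
This is impossible for a bounded curve. So the norm, which is nonincreasing, eventually drops below $1$. By compactness of the set of pairs $(v,x(0))$, it drops by a uniform factor within a uniform time. Homogeneity then gives (ii).
\end{proof}

The second main result describes all possible dependences on the weights.

\begin{theorem}\label{th:weights}
Let $n\geq2$ and $f\colon\Delta\to[1,+\infty]$. The following are equivalent.
\begin{enumerate}[(i)]
\item $f=p$ for some $\Hilbert$, $T_1,\dots,T_n$ and $U$.
\item $f=q$ for some $\Hilbert$, $T_1,\dots,T_n$ and $U$.
\item $\sup f\leq2\inf f-1$, and $\{f\geq a\}$ is $G_\delta$ for every $a\in\R$.
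\item There are firmly nonexpansive $T_1,\dots,T_n$ on $\R^n$, each with $\Fix T_i=\{0\}$, for which $f=p=q$ on $\Delta$ when $U$ is the unit ball.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{l:nec}, only (iii)$\Rightarrow$(iv) needs proof. If $f\equiv1$, take $T_i=0$. If $f\equiv+\infty$, take $F_ix=e^{-1/\|x\|}x/\|x\|$. Otherwise $g:=f-1$ takes values in $[m,2m]$, where $m:=\inf g\in(0,+\infty)$. Let $c_k,b_k,a_k$ be given by Lemma~\ref{l:balls}.

\emph{Construction.} Choose $r_k\in(0,\frac14]$ inductively, so small that $\mu_k:=r_k^{a_k}$ and $\delta_k:=\sqrt{\mu_k}/48$ satisfy
\begin{equation}\label{eq:scales}
\mu_k\leq\tfrac14,\qquad8r_{k+1}<\mu_kr_k,\qquad5L(b_k)\,\delta_k^{-1}\bigl(2+\log_2(1/\mu_k)\bigr)\leq r_k^{-m-1/k}.
\end{equation}
The last condition can be met because $a_k/2\leq m$. Let $I_k:=[\mu_kr_k,2r_k]$. Let $\chi_k$ equal $1$ on $I_k$, vanish outside $[\mu_kr_k/2,4r_k]$, and be affine on the two remaining intervals. The $\chi_k$ have disjoint supports, and $\rho|\chi_k'(\rho)|\leq2$. Define $\eta$ by $\eta(0)=0$, with $\eta'=\mu_k$ on $(\mu_kr_k,r_k)$ and $\eta'=1$ elsewhere. Then
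\begin{equation}\label{eq:eta}
\eta(\rho)\geq\rho/2\ \text{ off }\textstyle\bigcup_kI_k,\qquad\eta\geq\mu_kr_k/2\ \text{ on }I_k,\qquad\eta(r_k)\leq2\mu_kr_k.
\end{equation}
Set $T_i:=\Id-F_i$, where $F_i0:=0$ and
$$5F_ix:=\eta(\|x\|)\frac{x}{\|x\|}+\sum_k\delta_k\chi_k(\|x\|)\,G_{e_i-c_k,b_k}(x).$$
Then $F_\omega$ is given by the same formula with $\omega$ in place of $e_i$. As $5\langle F_ix,x\rangle\geq\eta(\|x\|)\|x\|$, we have $\Fix T_i=\{0\}$.

\emph{Firm nonexpansiveness.} At almost every $x$, the Jacobian of $5F_i$ is $B+P$, where $B$ and $P$ come from the first term and from the sum. With $\rho:=\|x\|$, the matrix $B$ is symmetric with eigenvalues $\eta'(\rho)$ and $\eta(\rho)/\rho$. These lie in $[\mu_k/4,1]$ if $\rho\in I_k$, and in $[1/2,1]$ if $\rho\notin\cup_kI_k$. On the support of $\chi_k$ we have $\|P\|\leq12\delta_k=\sqrt{\mu_k}/4\leq1/8$, and $P$ is monotone if $\rho\in I_k$. Off the supports, $P=0$. In all cases, for every vector $u$,
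$$\langle(B+P)u,u\rangle\geq\tfrac12\langle Bu,u\rangle\quad\text{and}\quad\|(B+P)u\|\leq\tfrac32\langle Bu,u\rangle^{1/2}.$$
Thus $\|(B+P)u\|^2\leq5\langle(B+P)u,u\rangle$. This says that the Jacobian of the Lipschitz map $\Id-2F_i$ has norm at most $1$ almost everywhere, so $T_i$ is firmly nonexpansive.

\emph{Lower bound.} If $\|\omega-c_k\|\leq b_k$, then Lemma~\ref{l:model}(i) and \eqref{eq:eta} give a point $x$ with $\|x\|=r_k$ and $\|F_\omega x\|=\eta(r_k)/5\leq r_k^{1+a_k}$. By Lemma~\ref{l:balls}(i), $p(\omega)\geq f(\omega)$.

\emph{Upper bound.} Along the flow of $T_\omega$, the norm $\rho$ satisfies $\dot\rho\leq-\eta(\rho)/5$. By \eqref{eq:eta}, before reaching $r<1$ it spends time at most $10\log(1/r)$ outside $\cup_kI_k$. It spends time at most $20r_k^{-a_k}$ in $I_k$. While $\rho\in I_k$, homogeneity gives $x(t)=\sigma(t)\tilde x(\delta_kt/5)$, where $\sigma>0$ is nonincreasing and $\tilde x$ is a trajectory of $-G_{\omega-c_k,b_k}$. So if $\|\omega-c_k\|\geq2b_k$, then the time spent in $I_k$ is at most $r_k^{-m-1/k}$, by Lemma~\ref{l:model}(ii) and \eqref{eq:scales}.

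Let $a>g(\omega)\geq m$. By Lemma~\ref{l:balls}(ii), the time spent in $I_k$ is at most $Cr_k^{-a}$ for all $k$. Summing over those $k$ with $2r_k\geq r$, we find that norm $r$ is reached in time $O(r^{-a})$. Hence $q(\omega)\leq f(\omega)$. Since $p\leq q$, the proof is complete.
\end{proof}

\begin{example}
There are two firmly nonexpansive operators on the plane such that the flow of $\lambda T_1+(1-\lambda)T_2$, $\lambda\in(0,1)$, has worst-case order $1$ when $\lambda$ is rational and $1/2$ when $\lambda$ is irrational. This is Theorem~\ref{th:weights} with $f\in\{2,3\}$. The opposite assignment is impossible in every Hilbert space, because the rationals are not $G_\delta$.
\end{example}

\section{Semi-algebraic Operators}\label{s:semialg}
In this section $\Hilbert$ is finite dimensional. We use the Tarski--Seidenberg theorem, semi-algebraic selection and Puiseux expansions, for which see \cite{BCR}.

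The residual $F_\omega$ can be small because the vectors $F_ix$ cancel. Given a curve along which they do, we restore the cancellation for new weights by averaging each $F_i$ over the curve with its own measure. The measures come from the next lemma, which rests on Boas's observation \cite{Boas} that rapidly increasing sequences are moment sequences.

\begin{lemma}\label{l:moments}
Let $N\in\mathbb N$ and $K\geq1$. There exists $Q>1$ such that, whenever $Q^{k^2}\leq m_k\leq KQ^{k^2}$ for $0\leq k\leq N$, some nonnegative measure $\nu$ on $\{1,Q^2,\dots,Q^{2N}\}$ has $\int t^kd\nu=m_k$ for $0\leq k\leq N$.
\end{lemma}
\begin{proof}
Give the point $Q^{2j}$ the mass $\lambda_jQ^{-j^2}$. The equations become $\sum_jQ^{-(j-k)^2}\lambda_j=m_kQ^{-k^2}\in[1,K]$. Their matrix tends to the identity as $Q\to+\infty$, so the solution is positive for large $Q$.
\end{proof}

\begin{theorem}\label{th:semialg}
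Suppose $T_1,\dots,T_n$ are semi-algebraic, and let $\omega,\omega'\in\Delta$.
\begin{enumerate}[(i)]
\item The exponent $p(\omega)$ is rational, and $p(\omega')>p(\omega)\frac{p(\omega)-1}{p(\omega)+1}$. In particular, $|p(\omega)-p(\omega')|<2$.
\item If $Z$ is polyhedral, then $p(\omega)=p(\omega')$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (ii), it suffices by symmetry to prove $p(\omega')\geq p(\omega)$. We may therefore assume $p(\omega)>1$ in both parts.

\emph{An extremal curve.} For small $r>0$, the function $r\mapsto\min\{\|F_\omega x\|:x\in U,\ d(x)=r\}$ is positive and semi-algebraic. It is thus asymptotic to a multiple of a rational power of $r$, and this power is $p(\omega)$. Select minimisers semi-algebraically and substitute $r=t^R$ for a suitable integer $R$. We obtain a curve $x(t)\in U$ such that
$$x(t),\qquad z(t):=P_Zx(t),\qquad u_i(t):=F_ix(t),\qquad v(t):=F_\omega x(t)$$
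are analytic at $t=0$, with $d(x(t))=t^R$ and $v(t)=O(t^V)$, where $V:=p(\omega)R$. We may take $R$ and $V$ to be even integers. Let $L:=(V+R)/2$, so that $R<L<V$. By \eqref{eq:diss}, $u_i(t)=O(t^L)$.

\emph{The measures.} Set $\kappa_0:=1$ and $\kappa_i:=\kappa\omega_i/\omega_i'$, with $\kappa$ so large that all $\kappa_i\geq1$. Let $Q$ be given by Lemma~\ref{l:moments} for $N=V$ and $K=2\max_i\kappa_i$. Consider parameters $0<s\leq\tau$ tending to $0$, and put $\alpha:=(s/\tau)^L$. Note that $s^k\leq\alpha\tau^k$ for $k\geq L$. For $i=0,\dots,n$, the lemma therefore provides a probability measure $\nu_i$ whose $k$th moment is
$$Q^{k^2}\quad(k<L),\qquad\qquad\kappa_iQ^{k^2}+(\kappa_i-1)\frac{(1-\alpha)s^k}{\alpha\tau^k}\quad(L\leq k\leq V).$$
Let $\pi_i$ be the sum of a mass $1-\alpha$ at $s$ and $\alpha$ times the image of $\nu_i$ under $t\mapsto\tau t$. With $M_k:=\int t^kd\pi_0$, we then have
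$$\int t^kd\pi_i=M_k\quad(k<L),\qquad\qquad\int t^kd\pi_i=\kappa_iM_k=O(\alpha\tau^k)\quad(L\leq k\leq V).$$
Set $\bar x_i:=\int x\,d\pi_i\in U$ and $\bar u_i:=\int u_i\,d\pi_i$. Expand $x$ with remainder $O(t^L)$ and $u_i$ with remainder $O(t^V)$. Since $\omega_i'\kappa_i=\kappa\omega_i$ and $v(t)=O(t^V)$, we obtain
\begin{equation}\label{eq:means}
\bar x_i-\bar x_0=O(s^L)\quad\text{and}\quad\sum_{i=1}^n\omega_i'\bar u_i=O(\alpha\tau^V).
\end{equation}

\emph{An approximate zero of $F_{\omega'}$.} We now use the transportation argument of \cite{BSS}. Integrating \eqref{eq:coco} against $\pi_i$ gives, for all $y$,
$$\langle F_iy-\bar u_i,y-\bar x_i\rangle+\epsilon_i\geq\tfrac12\|F_iy-\bar u_i\|^2,\qquad\epsilon_i:=\tfrac12\iint\langle u_i(t)-u_i(t'),x(t)-x(t')\rangle\,d\pi_i\,d\pi_i.$$
Hence $\langle F_iy-\bar u_i,y-\bar x_0\rangle\geq-\epsilon_i-\frac12\|\bar x_i-\bar x_0\|^2$. As every $F_j$ is monotone, $\epsilon_i\leq C\Theta$, where
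$$\Theta:=\max_i\iint\langle v(t)-v(t'),x(t)-x(t')\rangle\,d\pi_i\,d\pi_i.$$
Suppose $d(\bar x_0)\geq s^R/2$. Summing with weights $\omega_i'$ and using \eqref{eq:means} and Lemma~\ref{l:br}, we find $y\in U$ with
\begin{equation}\label{eq:newpoint}
d(y)\geq s^R/4\quad\text{and}\quad\|F_{\omega'}y\|=O\bigl(\alpha\tau^V+\Theta s^{-R}+s^V\bigr).
\end{equation}

(i): Take $\tau:=s^{1-R/L}$, so that $\alpha=s^R$. Then $\bar x_0-x(s)=O(\alpha\tau)=o(s^R)$, and \eqref{eq:newpoint} applies. The integrand in $\Theta$ is $O(\tau^{V+1})$ and vanishes at $(s,s)$, so $\Theta=O(\alpha\tau^{V+1})$. Since $\alpha\leq\tau$, we get $\|F_{\omega'}y\|=O(\tau^{V+1}+s^V)$. As $1-R/L=(p(\omega)-1)/(p(\omega)+1)$, this shows
$$p(\omega')\geq\min\Bigl\{\Bigl(p(\omega)+\frac1R\Bigr)\frac{p(\omega)-1}{p(\omega)+1},\ p(\omega)\Bigr\},$$
which implies the claim.

(ii): Take $\tau:=s$, so that all $\pi_i$ are supported in $[s,Q^{2V}s]$. Let $t,t'$ lie in this interval. The slack at $z(t)$ of each affine inequality defining $Z$ is a nonnegative analytic function of $t$. Its values at $t$ and $t'$ are therefore comparable. Consequently there is a constant $c>0$ such that, for small $s$,
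\begin{equation}\label{eq:extend}
z(t)+c\bigl(z(t)-z(t')\bigr)\in Z.
\end{equation}
Write $w(t):=x(t)-z(t)=t^R(w_0+o(1))$, where $\|w_0\|=1$. Monotonicity of $F_\omega$ between $x(t)$ and the point \eqref{eq:extend} gives $c\langle v(t),z(t)-z(t')\rangle\leq\langle v(t),w(t)\rangle$. Thus $\langle v(t),x(t)-x(t')\rangle\leq Cs^{V+R}$, and so $\Theta=O(s^{V+R})$. Moreover, $w(s)$ is normal to $Z$ at $z(s)$, so \eqref{eq:extend} gives $\langle w(s),z(t)-z(s)\rangle=0$. It follows that
$$d(\bar x_0)\geq s^{-R}\langle w(s),\bar x_0-z(s)\rangle=s^{-R}\int\langle w(s),w(t)\rangle\,d\pi_0(t)\geq s^R/2.$$
Now \eqref{eq:newpoint} gives $\|F_{\omega'}y\|=O(s^V)$, whence $p(\omega')\geq V/R=p(\omega)$.
\end{proof}

To prove sharpness, we prescribe operators along a curve and extend them in a way which keeps their residuals large elsewhere. We use the kernel average of Bauschke \& Wang \cite{BW}, with an anisotropic kernel in place of their quadratic one. Their construction was applied to definable extensions in \cite{AF}. The additional point needed here is inequality \eqref{eq:ext}.

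\begin{lemma}\label{l:ext}
Let $\Gamma\subseteq\Hilbert\times\Hilbert$ be a nonempty, compact, semi-algebraic, monotone set. Let $\phi$ be an even, convex, semi-algebraic function such that $\phi$ and $\phi^*$ are finite and vanish at $0$. There exists a semi-algebraic, firmly nonexpansive operator $T=\Id-F$ with the following properties.
\begin{enumerate}[(i)]
\item $F(x+u)=u$ for all $(x,u)\in\Gamma$.
\item For every $x\in\Hilbert$, there is a finitely supported probability measure $\pi$ on $\Gamma$, with barycentre $(\bar x,\bar u)$, such that $u:=Fx$ satisfies
\begin{equation}\label{eq:ext}
\langle u,x-z\rangle\geq\|u\|^2+\tfrac12\int\langle u',x'-z\rangle\,d\pi(x',u')+\phi(\bar x-x+u)+\phi^*(\bar u-u)
\end{equation}
whenever $(z,0)\in\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $\Hilbert\times\Hilbert$, let $\vartheta(x,u):=\langle x,u\rangle$, and let $\#$ denote conjugation with respect to the pairing $[(x,u),(x',u')]:=\langle x,u'\rangle+\langle x',u\rangle$. Let $\psi(w)$ be the minimum of $\int\vartheta\,d\pi$ over finitely supported probability measures on $\Gamma$ with barycentre $w$, or $+\infty$ if there are none. By Carath\'eodory's theorem the minimum is attained, and $\psi$ is closed, convex and semi-algebraic. Its conjugate is
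$$\psi^\#(w)=\max_{w'\in\Gamma}\bigl([w,w']-\vartheta(w')\bigr).$$
On $\Gamma$ we have $\psi\leq\vartheta$ and, by monotonicity, $\psi^\#\leq\vartheta$. The function $k(x,u):=\phi(x)+\phi^*(u)$ is finite and even, and $k^\#=k$. Define the finite convex function
$$\Phi(w):=\min_h\Bigl(\tfrac12\psi(w+h)+\tfrac12\psi^\#(w-h)+k(h)\Bigr).$$
Fenchel--Rockafellar duality gives
\begin{align*}
\Phi^\#(w)&=\sup_{w_1,w_2}\Bigl(\tfrac12[w,w_1+w_2]-\tfrac12\psi(w_1)-\tfrac12\psi^\#(w_2)-k\bigl(\tfrac{w_1-w_2}{2}\bigr)\Bigr)\\
&=\min_h\Bigl(\tfrac12\psi^\#(w-h)+\tfrac12\psi(w+h)+k(h)\Bigr)=\Phi(w).
\end{align*}
A proper closed convex function with $\Phi^\#=\Phi$ satisfies $\Phi\geq\vartheta$, and $\{\Phi=\vartheta\}$ is the graph of a maximally monotone operator $A$ \cite{BS}. Let $T:=(\Id+A)^{-1}$, which is semi-algebraic. Taking $h=0$ shows that $\Gamma$ lies in the graph of $A$, and this is (i).

For (ii), the point $w:=(x-u,u)$ satisfies $\Phi(w)=\langle u,x-u\rangle$. Let $h$ attain $\Phi(w)$ and let $\pi$ attain $\psi(w+h)$. Then $h=(\bar x-x+u,\bar u-u)$, and $\psi^\#(w-h)\geq[w-h,(z,0)]=\langle z,2u-\bar u\rangle$. Substituting into the formula for $\Phi(w)$ gives \eqref{eq:ext}.
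\end{proof}

Lemma~\ref{l:nec} and Theorem~\ref{th:semialg}(i) give two lower bounds for $p(\omega')$, both increasing in $p(\omega)$. The last main result shows that together they are sharp.

\begin{theorem}\label{th:sharp}
Let $p_1>p_2>1$ be rational numbers such that
$$p_2\geq\frac{p_1+1}{2}\quad\text{and}\quad p_2>\frac{p_1(p_1-1)}{p_1+1}.$$
There are semi-algebraic, firmly nonexpansive operators $T_+,T_-$ on $\R^4$, with the same fixed point set, such that $p(\frac12,\frac12)\geq p_1$ and $p(\omega)\leq p_2$ for every other $\omega\in\Delta$. In particular, the constant $2$ in Theorem~\ref{th:semialg}(i) cannot be lowered.
\end{theorem}
\begin{proof}
\emph{Construction.} Let $a:=(p_2+1)/2$. For an integer $R\geq3$, set $J:=aR$, $L:=(p_1+1)R/2$ and $V:=p_1R$, so that $R<J<L<V$. The second hypothesis allows us to choose $R$ so large that $1+p_2(L-2)/V\geq L/R$. By interpolation with $k=2$, we then have
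\begin{equation}\label{eq:R}
1+p_2(k-2)/V\geq k/R\quad\forall k\in[2,L].
\end{equation}
Let $Z:=\{(z_1,z_2,0,0):z_1^2\leq z_2\leq1\}$, and let $U$ be the unit ball. For $s\in[0,1]$, define
$$X(s):=(s,\ s^2-s^R,\ s^J,\ 0),\qquad Y_\pm(s):=(2s^{V+1},\ -s^V,\ 0,\ \pm s^L).$$
For $z\in Z$ and $s,t\in[0,1]$, direct calculation gives
\begin{gather}
\langle Y_\pm(s),X(s)-z\rangle=s^V\bigl(z_2-z_1^2+(s-z_1)^2+s^R\bigr),\label{eq:pairing}\\
\langle Y_\pm(s)-Y_\pm(t),X(s)-X(t)\rangle=(s^V+t^V)(s-t)^2+(s^V-t^V)(s^R-t^R).\notag
\end{gather}
Hence the sets $\Gamma_\pm:=(Z\times\{0\})\cup\{(X(s),Y_\pm(s)):s\in[0,1]\}$ are monotone. Let $T_\pm$ be given by Lemma~\ref{l:ext} for $\Gamma_\pm$ and
$$\phi(x):=\tfrac12(x_1^2+x_2^2+x_3^2)+\frac{|x_4|^{p_2+1}}{p_2+1}.$$
Then $Z\subseteq\Fix T_\pm$. Conversely, if $F_\pm x=0$, then \eqref{eq:ext} and \eqref{eq:pairing} force $\pi$ to be supported in $Z\times\{0\}$ and $x=\bar x$. So $\Fix T_\pm=Z$.

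\emph{Equal weights.} For small $s$, we have $X(s)\in U$ and $d(X(s))\geq cs^R$. Also $Y_+(s)+Y_-(s)=O(s^V)$ and $\|Y_\pm(s)\|^2=O(s^{V+R})$. Corollary~\ref{c:br} therefore gives $p(\frac12,\frac12)\geq V/R=p_1$.

\emph{Unequal weights.} Let $\omega_+\neq\omega_-$. Suppose, for a contradiction, that $\|F_\omega x\|/\rho^{p_2}\to0$ along a sequence of points $x\in U\setminus Z$, where $\rho:=d(x)$. By compactness, $\rho\to0$. Set $z:=P_Zx$ and $m:=z_2-z_1^2\geq0$. Both numbers $\langle F_\pm x,x-z\rangle$ are nonnegative, so both are $o(\rho^{p_2+1})=o(\rho^{2a})$.

Fix one of the signs, and let $u,\pi,\bar x,\bar u$ be as in \eqref{eq:ext}. View the part of $\pi$ outside $Z\times\{0\}$ as a measure $\sigma$ on $(0,1]$ of mass at most $1$, and write $M_k:=\int s^kd\sigma$. Then $\bar x_3=M_J$, $\bar x_4=0$ and $\bar u_4=\pm M_L$. Each term on the right of \eqref{eq:ext} is nonnegative, and hence is $o(\rho^{2a})$. This gives
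\begin{gather}
\bar x-x=o(\rho),\qquad x_3=M_J+o(\rho^a),\qquad u_4=\pm M_L+o(\rho^{p_2}),\label{eq:close}\\
mM_V+\int s^V(s-z_1)^2d\sigma=o(\rho^{2a}).\label{eq:energy}
\end{gather}
Since $d(X(s))\leq2s^R$, convexity gives $d(\bar x)\leq2M_R$, so $\rho=O(M_R)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
M_k\geq M_R^{k/R}\geq c\rho^{k/R}\quad\text{for }k\in\{J,L\}.
\end{equation}
We show in three steps that $M_L/M_J$ is asymptotically the same for both signs.

First, $m=O(M_R)$. Indeed, if $m>0$, then $x_1=z_1$ and $x_2-z_2=\max\{x_2-1,0\}$. As $\bar x_2\leq1$, \eqref{eq:close} gives $\rho\leq M_J+o(\rho)$. The first hypothesis implies $2a^2\geq2p_2\geq p_1+1$, that is, $J\geq(R+V)/(2a)$. H\"older's inequality then gives $M_J^{2a}\leq M_RM_V$. By \eqref{eq:energy}, $mM_V=o(M_RM_V)$, as required.

Second, consider the affine function $\ell(y):=y_2-2z_1y_1+z_1^2$. It is nonnegative on $Z$, and it satisfies $\ell(X(s))=(s-z_1)^2-s^R$ and $\ell(\bar x)=m+O(\rho)$. Integrating it against $\pi$ yields
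\begin{equation}\label{eq:variance}
\int(s-z_1)^2d\sigma=O(M_R).
\end{equation}

Third, fix $\varepsilon\in(0,1)$ and let $\Omega:=\{s\in(0,1]:|s-z_1|>\varepsilon s\}$. By \eqref{eq:variance} and \eqref{eq:energy},
$$\int_\Omega s^2d\sigma=O(M_R)\quad\text{and}\quad\int_\Omega s^{V+2}d\sigma=o\bigl(M_R^{p_2+1}\bigr).$$
For $k\in\{J,L\}$, H\"older's inequality together with $M_R\leq1$, \eqref{eq:R} and \eqref{eq:jensen} gives
$$\int_\Omega s^kd\sigma=o\bigl(M_R^{1+p_2(k-2)/V}\bigr)=o(M_k).$$
Outside $\Omega$ we have $|z_1/s-1|\leq\varepsilon$. As $\varepsilon$ is arbitrary, $z_1$ is eventually positive and
\begin{equation}\label{eq:ratio}
M_L=(1+o(1))\,z_1^{L-J}M_J.
\end{equation}

Now denote the moments for the two signs by $M_k^\pm$. By \eqref{eq:close} and \eqref{eq:jensen}, $M_J^+/M_J^-\to1$. Then \eqref{eq:ratio} gives $M_L^+/M_L^-\to1$. Moreover, $M_L^\pm\geq c\rho^{(p_1+1)/2}\geq c\rho^{p_2}$. By \eqref{eq:close}, the fourth coordinate of $F_\omega x$ equals
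$$\omega_+M_L^+-\omega_-M_L^-+o(\rho^{p_2}).$$
Since $\omega_+\neq\omega_-$, its modulus is eventually at least $c\rho^{p_2}$. This contradiction proves $p(\omega)\leq p_2$.

The final assertion follows by taking $p_1$ large and $p_2$ close to $p_1-2+2/(p_1+1)$.
\end{proof}

Theorems~\ref{th:semialg} and~\ref{th:sharp} determine how far apart two values of $p$ can be for a semi-algebraic family. They do not describe all functions $p$ and $q$ on $\Delta$ which such families produce, and we leave this analogue of Theorem~\ref{th:weights} open.

\begin{thebibliography}{99}
\bibitem{AY} E.D. Andersen and Y. Ye, On a homogeneous algorithm for the monotone complementarity problem, \emph{Math. Program.} 84 (1999), 375--399.
\bibitem{AF} M. Aschenbrenner and A. Fischer, Definable versions of theorems by Kirszbraun and Helly, \emph{Proc. Lond. Math. Soc.} 102 (2011), 468--502.
\bibitem{BauCom} H.H. Bauschke and P.L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
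\bibitem{BM} H.H. Bauschke and W.M. Moursi, On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings, arXiv:1809.01196.
\bibitem{BNP} H.H. Bauschke, D. Noll and H.M. Phan, Linear and strong convergence of algorithms involving averaged nonexpansive operators, \emph{J. Math. Anal. Appl.} 421 (2015), 1--20.
\bibitem{BW} H.H. Bauschke and X. Wang, The kernel average for two convex functions and its application to the extension and representation of monotone operators, \emph{Trans. Amer. Math. Soc.} 361 (2009), 5947--5965.
\bibitem{Boas} R.P. Boas, The Stieltjes moment problem for functions of bounded variation, \emph{Bull. Amer. Math. Soc.} 45 (1939), 399--404.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BLT} J.M. Borwein, G. Li and M.K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, \emph{SIAM J. Optim.} 27 (2017), 1--33.
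\bibitem{BC} R.I. Bo\c{t} and E.R. Csetnek, A dynamical system associated with the fixed points set of a nonexpansive operator, \emph{J. Dynam. Differential Equations} 29 (2017), 155--168.
\bibitem{BSS} R.S. Burachik, C.A. Sagastiz\'abal and B.F. Svaiter, $\varepsilon$-enlargements of maximal monotone operators: theory and applications, in \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer, 1999, 25--43.
\bibitem{BS} R.S. Burachik and B.F. Svaiter, Maximal monotonicity, conjugation and the duality product, \emph{Proc. Amer. Math. Soc.} 131 (2003), 2379--2383.
\bibitem{CRZ} A. Cegielski, S. Reich and R. Zalas, Regular sequences of quasi-nonexpansive operators and their applications, \emph{SIAM J. Optim.} 28 (2018), 1508--1532.
\bibitem{CZ} A. Cegielski and R. Zalas, Properties of a class of approximately shrinking operators and their applications, \emph{Fixed Point Theory} 15 (2014), 399--426.
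\bibitem{CET} E.R. Csetnek, A. Eberhard and M.K. Tam, Convergence rates for boundedly regular systems, arXiv:2004.00818.
\bibitem{LL} T. Liu and B.F. Louren\c{c}o, Concrete convergence rates for common fixed point problems under Karamata regularity, arXiv:2407.13234.
\end{thebibliography}

\end{document}
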